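# On comparing the anticlique measures of a compact metric space with those of a union of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a compact metric space with a Borel probability measure, let $T_j(r)$ be the measure of the unordered $j$-tuples whose pairwise distances exceed $r$. For a union of well separated clusters, these numbers are the elementary symmetric polynomials $\sigma_j$ of the cluster measures. It is shown that every space behaves in this way up to a factor 2 in the scale: there is a probability vector $p$ with $T_j(2r)\le\sigma_j(p)\le T_j(r)$ for all $j$ at once. The factor 2 cannot be lowered. The same vector bounds the packing and covering numbers of random samples. When medium distances are rare, it also approximates the measures of the maximal cluster structures of all orders. With the factor 32 in place of 2, a single ultrametric space serves for all scales.

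*Keywords*: clustering, compact metric space, anticlique, elementary symmetric polynomial, independence polynomial, ultrametric.

## 1. Introduction

Let a compact metric space carry a Borel probability measure. Pushnyakov [1, 2] gave conditions on the distribution of distances under which most of the measure lies in $k$ separated clusters. The conditions involve the measure of the edges of medium length and the measures $T_j(r)$ of *anticliques*, that is, of $j$-tuples with all distances greater than $r$.

His proofs compare $T_j(r)$ with the symmetric polynomials of the measures of the parts of a greedy partition. The comparison loses a factor $j!$ in one direction. In the other direction it has an additive error and requires a space that is already close to a union of clusters.

We ask whether there is a comparison with no loss and no hypothesis on the space, if the scale may change by a constant factor. The answer is yes, and the best factor is 2. One probability vector $p$ satisfies
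$$T_j(2r)\le\sigma_j(p)\le T_j(r)\qquad\text{for all } j .$$
This is a counterpart, for measures, of the fact that the covering number at scale $r$ lies between the packing numbers at scales $2r$ and $r$ [3]. For graphs, it says that a real-rooted polynomial lies coefficientwise between the independence polynomial of any graph and that of its square.

The closest earlier result is due to Chudnovsky and Seymour [4], who proved that the independence polynomial of a claw-free graph is real-rooted. In that case no change of scale is needed. Leake and Ryder [5] showed that real-rootedness for all vertex weights characterizes claw-free graphs.

For general graphs, one-sided comparisons with disjoint cliques are known. Zykov [6] gave an upper bound in terms of the independence number. Cutler and Radcliffe [7, Theorem 2.1] gave a coefficientwise lower bound for $d$-regular graphs of order divisible by $d+1$. Sah, Sawhney, Stoner and Zhao [8] bounded the values of the polynomial from below for arbitrary degrees. Perkins [9] treated $T_j$ as a geometric birthday problem and showed that the classical birthday inequality can fail for it. We have not found a two-sided comparison for arbitrary spaces or graphs in the literature.

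As in [1, 2], we begin with finite spaces. Our greedy procedure removes largest anticliques instead of largest clusters, and $p$ is the partition conjugate to their sizes. We then pass to compact spaces, where the bounds of [1, 2] follow in a stronger form. In the last section the partitions obtained at different scales are assembled into an ultrametric space.

## 2. Statement of the problem

Throughout, $(X,\rho)$ is a compact metric space or a finite semimetric space (distinct points may be at distance zero), and $\mu$ is a probability measure on it. We write $B(x,r)$ for the closed ball and put $B(A,r)=\bigcup_{x\in A}B(x,r)$. An *$r$-cluster* is a Borel set, possibly empty, of diameter at most $r$.

**Definition 1** ([1]). An *$r$-cluster structure of order $k$* consists of $k$ $2r$-clusters at pairwise distances at least $r$. Its measure is the measure of their union.

A structure of maximal measure exists [1, Proposition 1]. We denote it by $\mathcal X_k^*$. An *$r$-anticlique* is a set or tuple of points whose pairwise distances exceed $r$. Put
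$$T_j(X,r)=\frac1{j!}\,\mu^j\{(x_1,\dots,x_j):\ \rho(x_a,x_b)>r\text{ for } a<b\},$$
$$\delta=\mu^2\{(x,y):\ r<\rho(x,y)\le 3r\}.$$
Thus $\delta$ is the measure of the medium edges. For a probability vector $p=(p_1\ge\dots\ge p_m\ge0)$, extended by zeros, put
$$\sigma_j(p)=\sum_{i_1<\dots<i_j}p_{i_1}\cdots p_{i_j},\qquad S_k(p)=p_1+\dots+p_k .$$
If $X$ is a union of $r$-clusters of measures $p_i$ at mutual distances greater than $3r$, then $T_j(X,r)=\sigma_j(p)$ and $\mu(\mathcal X_k^*)=S_k(p)$.

In [2] it is assumed that
$$(k+1)!\,T_{k+1}(X,r)\le\beta,\qquad k!\,T_k(X,r)\ge\alpha, \tag{1}$$
and that $\lambda=\frac{k+1}2\delta+\frac{(k+1)^2\beta^2}{2\alpha^2}$ is small. For finite spaces, the measures $W$ of the parts of the greedy cluster partition are shown to satisfy
$$\sigma_{k+1}(W)\le (k+1)!\,T_{k+1}(X,r),\qquad T_k(X,r)\le\sigma_k(W)+\frac{k\lambda}{2(k-2)!}. \tag{2}$$
This leads to
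$$\mu(\mathcal X_k^*)\ge1-(2k+1)\sqrt\delta-\frac{k!\,(k+2)\beta}{\alpha-k^3\lambda/2}. \tag{3}$$

Our problem is to find the least $c$ such that, for every $X$ and $r>0$, some probability vector $p$ satisfies
$$T_j(X,cr)\le\sigma_j(p)\le T_j(X,r)\qquad\text{for all } j\ge1. \tag{4}$$
There is an obstruction, since by Newton's inequalities the sequence $j!\,\sigma_j(p)$ is log-concave. It rules out $c<2$ even if constant factors may be lost.

**Proposition 1.** *Let $r>0$, $0<c<2$ and $L\ge1$. There is a four-point space for which no probability vector satisfies both $T_3(X,cr)\le L\sigma_3(p)$ and $\sigma_2(p)\le LT_2(X,r)$.*

*Proof.* Take three points of measure $\varepsilon$ at mutual distance $2r$, and a fourth point of measure $1-3\varepsilon$ at distance $r$ from each. Then $T_2(X,r)=3\varepsilon^2$ and $T_3(X,cr)\ge\varepsilon^3$. Log-concavity and $\sigma_1(p)=1$ give $\sigma_3(p)\le\frac23\sigma_2(p)^2$. The two inequalities would therefore imply $\varepsilon^3\le6L^3\varepsilon^4$, which is false for small $\varepsilon$. ∎

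We prove (4) with $c=2$ in a stronger form. Let $\xi=(\xi_1,\dots,\xi_n)$ be independent points with law $\mu$. We use three random variables:

- $\operatorname{pack}_r(\xi)$ is the largest size of an $r$-anticlique in the sample.
- $\operatorname{cov}_r(\xi)$ is the least number of closed $r$-balls, centred at sample points, that cover the sample.
- $K_n(p)$ is the number of distinct values among $n$ independent draws from $p$.

The stronger form is
$$\mathbf P\{\operatorname{cov}_{2r}(\xi)\ge j\}\le\mathbf P\{K_n(p)\ge j\}\le\mathbf P\{\operatorname{pack}_r(\xi)\ge j\}\qquad\text{for all } n,j\ge1. \tag{5}$$
For $n=j$ the three probabilities are $j!\,T_j(X,2r)$, $j!\,\sigma_j(p)$ and $j!\,T_j(X,r)$. Hence (5) contains
$$T_j(X,2r)\le\sigma_j(p)\le T_j(X,r)\qquad\text{for all } j\ge1. \tag{6}$$

## 3. The greedy anticlique partition

In Sections 3–5, $X$ is a semimetric space of $N$ points with the uniform measure.

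Let $I_1$ be a $2r$-anticlique of maximum cardinality in $X$. Let $I_2$ be one of maximum cardinality in $X\setminus I_1$, and continue until no points remain.

**Definition 2.** The partition $X=I_1\sqcup\dots\sqcup I_L$ is a *greedy anticlique partition*, and the sets $I_s$ are its *layers*.

The sizes $h_s=|I_s|$ do not increase with $s$. Number the points of $I_s$ by $1,\dots,h_s$ in any order, and call this number the *column* of the point. Column $i$ contains $w_i=|\{s:h_s\ge i\}|$ points. Define
$$p_i=w_i/N,\qquad 1\le i\le h_1 .$$
Counting the points of the first $k$ columns layer by layer gives
$$N S_k(p)=\sum_s\min(h_s,k). \tag{7}$$

Removing a largest clique (here, anticlique) is the classical inductive step in proofs of the theorems of Turán and Zykov. Part (a) below is the usual exchange argument behind it. What matters for us is that the same layers satisfy the opposite inequality at half the scale.

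**Proposition 2.** *Let $1\le s\le L$.*

*(a) If $A\subset I_s\cup\dots\cup I_L$ is a $2r$-anticlique, then $|I_s\cap B(A,2r)|\ge|A|$.*

*(b) For every $A\subset X$ we have $|I_s\cap B(A,r)|\le|A|$.*

*Proof.* (a) The sets $A$ and $I_s\setminus B(A,2r)$ are disjoint. Their union is a $2r$-anticlique in $I_s\cup\dots\cup I_L$, so it has at most $|I_s|$ points.

(b) A ball of radius $r$ has diameter at most $2r$, so it contains at most one point of $I_s$. ∎

The columns need not have small diameter. The next statement relates $p$ to sets that do.

**Proposition 3.** *There are points $a_1,\dots,a_{h_1}$, not necessarily distinct, such that*
$$\mu\big(B(a_1,2r)\cup\dots\cup B(a_k,2r)\big)\ge S_k(p) \tag{8}$$
*for $1\le k\le h_1$.*

*Proof.* Scan the points of $I_L$, then those of $I_{L-1}$, and so on. Keep a point if it is farther than $2r$ from all points kept before. The kept points $a_1,a_2,\dots$ form a $2r$-anticlique, so there are at most $h_1$ of them. If there are fewer, repeat the last one.

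Fix $k$ and $s$, and consider the moment when the scan of $I_s$ ends. If at most $k$ points have been kept, the first $k$ balls cover $I_s$. Otherwise $a_1,\dots,a_k$ are distinct and lie in $I_s\cup\dots\cup I_L$, so their balls contain at least $k$ points of $I_s$ by Proposition 2(a). In both cases at least $\min(h_s,k)$ points of $I_s$ are covered. Sum over $s$ and use (7). ∎

## 4. Bounds on the number of anticliques

We reveal a sample starting from the shortest layers. The same order of counting is used in the factorization theorem for rook polynomials of Ferrers boards [10].

**Proposition 4.** *The vector $p$ satisfies (5).*

*Proof.* The columns of $\xi_1,\dots,\xi_n$ are independent with law $p$. We may therefore take $K_n(p)$ to be the number of columns met by the sample.

Condition on the indices $s_1,\dots,s_n$ of the layers containing the sample points. It is enough to prove (5) for the conditional probabilities. The three variables in (5) are symmetric functions of the sample, so we may assume $s_1\ge\dots\ge s_n$. The points are now independent, and $\xi_t$ is uniform on $I_{s_t}$.

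Scan $\xi_1,\dots,\xi_n$ three times, each time starting with no kept points and using one of these rules:

1. Keep a point if it is farther than $2r$ from all points kept so far.
2. Keep a point if its column differs from those of all points kept so far.
3. Keep a point if it is farther than $r$ from all points kept so far.

Let $g_t^{(e)}$ be the number of points kept by rule $e$ among the first $t$. Then
$$\operatorname{cov}_{2r}(\xi)\le g_n^{(1)},\qquad g_n^{(2)}=K_n(p),\qquad g_n^{(3)}\le\operatorname{pack}_r(\xi). \tag{9}$$

Fix $\xi_1,\dots,\xi_{t-1}$, and suppose that a rule has kept exactly $j-1$ of them. The kept points lie in layers of index at least $s_t$. We count the points of $I_{s_t}$ that the rule would now reject.

Rule 1 rejects at least $j-1$ points, by Proposition 2(a). Rule 2 rejects exactly $j-1$ points, because the kept columns are distinct and do not exceed $h_{s_t}$. Rule 3 rejects at most $j-1$ points, by Proposition 2(b). Put
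$$q=\max\Big(0,\ 1-\frac{j-1}{h_{s_t}}\Big).$$
The probability of keeping $\xi_t$ is thus at most $q$ under rule 1, equal to $q$ under rule 2, and at least $q$ under rule 3.

Let $F_t^{(e)}(j)=\mathbf P\{g_t^{(e)}\ge j\}$. This event occurs when either $g_{t-1}^{(e)}\ge j$, or $g_{t-1}^{(e)}=j-1$ and $\xi_t$ is kept. Hence, for $j\ge1$,
$$F_t^{(2)}(j)=(1-q)F_{t-1}^{(2)}(j)+qF_{t-1}^{(2)}(j-1).$$
The same relation holds for $F^{(1)}$ with $\le$ and for $F^{(3)}$ with $\ge$. The three functions agree when $t=0$ and when $j=0$. Since $0\le q\le1$, induction on $t$ gives
$$F_t^{(1)}(j)\le F_t^{(2)}(j)\le F_t^{(3)}(j).$$
Taking $t=n$ and using (9), we obtain (5). ∎

## 5. Bounds on the size of a cluster structure

The vector $p$ does not depend on $k$. We now show that its partial sums describe the maximal cluster structures of every order.

**Proposition 5.** *For every $k\ge1$,*
$$S_k(p)-\sqrt{12k\delta}\le\mu(\mathcal X_k^*)\le S_k(p). \tag{10}$$

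*Proof.* A $2r$-cluster has at most one point in each layer. So $k$ clusters contain at most $\min(h_s,k)$ points of $I_s$, and the upper bound follows from (7).

For the lower bound, put $\eta=\lfloor N\sqrt{\delta/(3k)}\rfloor$ and
$$E=\{x:\ |B(x,3r)\setminus B(x,r)|>\eta\}.$$
There are $\delta N^2$ ordered medium edges, so
$$|E|\le\frac{\delta N^2}{\eta+1}\le N\sqrt{3k\delta}.$$
Call $x$ *good* if $x\notin E$ and $|B(x,r)|>2\eta$.

The relation $\rho(x,y)\le2r$ is transitive on good points. Indeed, let $x,y,z$ be good with $\rho(x,y)\le2r$ and $\rho(y,z)\le2r$. Then $B(y,r)\subset B(x,3r)\cap B(z,3r)$. Hence all but at most $2\eta$ points of $B(y,r)$ lie in $B(x,r)\cap B(z,r)$. This intersection is therefore nonempty, and $\rho(x,z)\le2r$.

Let $C_1,C_2,\dots$ be the equivalence classes, with sizes $c_1\ge c_2\ge\dots$, and extend the list by empty sets. The first $k$ classes form a cluster structure, so
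$$c_1+\dots+c_k\le N\mu(\mathcal X_k^*).$$

Put $s=c_k+3\eta$, and let $R$ be the union of the layers of index greater than $s$. By (7),
$$NS_k(p)\le ks+|R|. \tag{11}$$
It remains to bound $|R|$.

Let $x\in R\setminus E$. By Proposition 2(a), the ball $B(x,2r)$ meets each of $I_1,\dots,I_s$. It also contains $x$. Therefore
$$|B(x,2r)|>s,\qquad |B(x,r)\setminus R|\ge s-\eta\ge c_k .$$
If $y\in B(x,r)\setminus E$, then $B(y,3r)\supset B(x,2r)$, so $|B(y,r)|>s-\eta\ge2\eta$. Thus all points of $B(x,r)\setminus E$, including $x$, are good and lie in one class.

For each class $C_i$ that meets $R$, choose $x_i\in C_i\cap R$. We have just seen that $B(x_i,r)\setminus R$ has at least $c_k$ points and is contained in $C_i\cup E$. Hence
$$|C_i\cap R|\le c_i-c_k+|B(x_i,r)\cap(E\setminus R)| .$$
The balls $B(x_i,r)$ are disjoint, since their centres are more than $2r$ apart. The classes cover $R\setminus E$, and $c_i-c_k\le0$ for $i>k$. Summing over the classes that meet $R$, we get
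$$|R|\le|R\cap E|+\sum_{i\le k}(c_i-c_k)+|E\setminus R|=|E|+\sum_{i\le k}c_i-kc_k .$$
Substitution into (11) gives
$$NS_k(p)\le\sum_{i\le k}c_i+3k\eta+|E|\le N\mu(\mathcal X_k^*)+2N\sqrt{3k\delta}. \qquad ∎$$

Propositions 3–5 together give the result for finite spaces.

**Theorem 1.** *Let $X$ be a semimetric space of $N$ points with the uniform measure, let $r>0$, and let $m$ be the largest size of a $2r$-anticlique. There are a probability vector $p=(p_1\ge\dots\ge p_m)$, with all $Np_i$ positive integers, and points $a_1,\dots,a_m$ such that (5) and (6) hold, (8) holds for $k\le m$, and (10) holds for all $k$.*

For a graph $G$, let $i_j(G)$ be the number of independent sets of size $j$. Let $G^2$ be the graph joining vertices at distance at most 2 in $G$. Apply Theorem 1 with $r=1$ to the graph distance truncated at 3.

**Corollary 1.** *For every finite graph $G$ there is a disjoint union of cliques $H$ on the same number of vertices such that*
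$$i_j(G^2)\le i_j(H)\le i_j(G)\qquad\text{for all } j .$$

## 6. Extension to an arbitrary compact space

We approximate the space by random samples. No continuity of the distance distribution is needed.

**Theorem 2.** *Let $(X,\rho)$ be a compact metric space with a Borel probability measure $\mu$, and let $r>0$. There is a probability vector $p=(p_1\ge\dots\ge p_m\ge0)$ such that*
$$T_j(X,2r)\le\sigma_j(p)\le T_j(X,r)\qquad\text{for all } j\ge1 .$$
*This vector also satisfies (5), and it satisfies (10) for all $k$. There are balls $B(a_1,2r),\dots,B(a_m,2r)$ that cover $X$ and satisfy (8) for $k\le m$. The least constant in (4) is $c=2$.*

*Proof.* Let $y_1,y_2,\dots$ be independent points with law $\mu$, and let $\mu_N$ be the empirical measure of the first $N$. Almost surely the following hold.

- The measures $\mu_N$ converge weakly to $\mu$.
- For every $k$, the $\mu_N$-measure of a fixed maximal structure $\mathcal X_k^*$ of $(X,\mu)$ tends to $\mu(\mathcal X_k^*)$.
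- The quantity $\delta$ and, for all $n$ and $j$, the two outer probabilities in (5), computed for $\mu_N$, tend to their values for $\mu$.

The last item is the strong law for U-statistics, applied to countably many bounded Borel kernels. Tuples with a repeated index contribute $O(1/N)$. Fix a sequence with these three properties.

Regard $y_1,\dots,y_N$ as a semimetric space of $N$ points, and apply Theorem 1. We obtain a vector $p^N$ and centres $a_i^N$. Their number is at most the largest size $m$ of a $2r$-anticlique in $X$, which is finite by compactness. Pad the lists to length $m$ with zeros and repeated centres. Along a subsequence, $p^N\to p$ and $a_i^N\to a_i$.

The middle probability in (5) is a polynomial in $p$. So (5), and with it (6), passes to the limit. The upper bound in (10) also passes to the limit, because $\mathcal X_k^*$ induces a cluster structure on each sample.

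For $\varepsilon>0$ and large $N$ we have $B(a_i^N,2r)\subset B(a_i,2r+\varepsilon)$. Weak convergence gives $\limsup\mu_N(F)\le\mu(F)$ for closed $F$. Hence
$$S_k(p)\le\mu\Big(\bigcup_{i\le k}B(a_i,2r+\varepsilon)\Big).$$
Letting $\varepsilon\to0$ proves (8).

For the lower bound in (10), fix $k$. Let $C_1^N,\dots,C_k^N\subset X$ form a maximal cluster structure of the $N$-th sample. By Blaschke's theorem we may pass to a further subsequence along which each $C_i^N$ is either always empty or converges in the Hausdorff metric to a compact set $C_i$. In the first case put $C_i=\varnothing$. The sets $C_i$ have diameters at most $2r$ and mutual distances at least $r$. Applying weak convergence to their closed $\varepsilon$-neighbourhoods, as above, gives $\mu(C_i)\ge\limsup\mu_N(C_i^N)$. Therefore $\sum_i\mu(C_i)\ge S_k(p)-\sqrt{12k\delta}$.

If the balls $B(a_i,2r)$ do not cover $X$, append finitely many balls, and append the same number of zeros to $p$. The optimality of $c=2$ is Proposition 1. ∎

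Inequalities for elementary symmetric polynomials can now be transferred to arbitrary spaces. Write $t_j(r)=j!\,T_j(X,r)$ for the probability that $j$ random points form an $r$-anticlique.

**Corollary 2.** *For all $j\ge2$ and $k\ge1$,*
$$t_{j-1}(2r)\,t_{j+1}(2r)\le t_j(r)^2,$$
$$\mu(\mathcal X_k^*)\ge1-\sqrt{12k\delta}-\min\Big\{t_{k+1}(r)^{1/k},\ \frac{t_{k+1}(r)}{t_k(2r)}\Big\},$$
*where the fraction is omitted if its denominator is zero.*

*Proof.* The first inequality follows from (6) and the log-concavity of $j!\,\sigma_j(p)$. For the second we use, as in [2], the estimate
$$(j+1)\sigma_{j+1}(p)=\sum_{|J|=j}\Big(1-\sum_{i\in J}p_i\Big)\prod_{i\in J}p_i\ \ge\ (1-S_j(p))\,\sigma_j(p).$$
With $j=k$ and (6), it gives $t_{k+1}(r)\ge(1-S_k(p))\,t_k(2r)$. Iterated over $j=1,\dots,k$, it gives $t_{k+1}(r)\ge(1-S_k(p))^k$. Now apply (10). ∎

A union bound gives $t_k(2r)\ge t_k(r)-\binom k2\delta$. So if (1) holds and $\alpha>\binom k2\delta$, then
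$$\mu(\mathcal X_k^*)\ge1-\sqrt{12k\delta}-\frac{\beta}{\alpha-\binom k2\delta}.$$
For $k\ge2$ this improves both error terms of (3).

Next we remove the factorial from (2) for an actual partition of the space.

**Proposition 6.** *Let $a_1,\dots,a_m$ be as in Theorem 2. Let $\ell:X\to\{1,\dots,m\}$ be a Borel map such that $\ell\le k$ on $B(a_k,2r)$ for each $k$. Then the numbers $W_k=\mu\{\ell=k\}$ satisfy $\sigma_j(W)\le T_j(X,r)$ for all $j$.*

*Proof.* By (8), $W_1+\dots+W_k\ge S_k(p)$. The same bound holds for the sum of the $k$ largest entries of $W$, so $W$ majorizes $p$. Elementary symmetric polynomials are Schur-concave on nonnegative vectors [11, Chapter 3]. Hence $\sigma_j(W)\le\sigma_j(p)\le T_j(X,r)$. ∎

**Corollary 3.** *The space $X$ has a finite Borel partition, with each part contained in a ball of radius $2r$, whose measures $W$ satisfy*
$$T_j(X,4r)\le\sigma_j(W)\le T_j(X,r)\qquad\text{for all } j .$$
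*The radius $2r$ cannot be decreased in general.*

*Proof.* Let $\ell(x)$ be the index of the first ball $B(a_k,2r)$ containing $x$. The upper bound is Proposition 6. The lower bound holds because the points of a $4r$-anticlique lie in different parts.

For the last assertion take the four-cycle with edges of length $r$ and the uniform measure. Here $T_2(X,r)=1/8$. A ball of radius less than $2r$ has at most three points. So any partition into subsets of such balls has $\sigma_2(W)\ge3/16$. ∎

## 7. Extension to all scales

An ultrametric space splits into separated clusters at every scale. To obtain one, we make the partitions of Corollary 3 nested. Merging clusters along a geometric sequence of scales is a standard device in hierarchical clustering [12, 13]. Proposition 6 allows us to do it with no loss in the anticlique measures.

**Theorem 3.** *Let $(X,\rho)$ be a compact metric space with a Borel probability measure $\mu$. There are a compact ultrametric space $(U,u)$ with a Borel probability measure $\nu$, and a 1-Lipschitz map $f:U\to X$ carrying $\nu$ to $\mu$, such that*
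$$T_j(U,32r)\le T_j(X,r)\le T_j(U,r)\qquad\text{for all } j\ge1,\ r>0 .$$

*Proof.* Choose an integer $i_0$ with $2\cdot4^{i_0}\ge\operatorname{diam}X$. For each integer $i<i_0$, Theorem 2 with $r=4^i$ gives an ordered cover of $X$ by balls
$$B_k^i=B(a_k^i,\,2\cdot4^i),\qquad1\le k\le m_i .$$
At level $i_0$ take a single such ball, so that $m_{i_0}=1$. Put $d_i=8\cdot4^i$.

On the compact product $\Omega=\prod_{i\le i_0}\{1,\dots,m_i\}$ define
$$u(\omega,\omega')=\inf\{d_i:\ i\le i_0,\ \ \omega_l=\omega_l'\text{ for } i\le l\le i_0\}.$$
This is an ultrametric inducing the product topology.

Let $U$ consist of those $\omega$ for which the balls $B(a^i_{\omega_i},d_i/2)$, $i\le i_0$, have a common point. That point is unique, and we call it $f(\omega)$. If these balls have no common point, then by compactness finitely many of them have none. So $U$ is closed in $\Omega$. If $u(\omega,\omega')=d_i$, then $f(\omega)$ and $f(\omega')$ lie in one ball of radius $d_i/2$. So $f$ is 1-Lipschitz.

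Fix an integer $M<i_0$, and define Borel maps $\ell_i:X\to\{1,\dots,m_i\}$ as follows.

- For $i\le M$, let $\ell_i(x)$ be the least $k$ with $x\in B_k^i$.
- For $M<i\le i_0$, let $\ell_i(x)$ be the least $k$ such that $B_k^i$ meets the set $\{y:\ell_{i-1}(y)=\ell_{i-1}(x)\}$.

We claim that
$$\rho\big(x,a^i_{\ell_i(x)}\big)\le d_i/2\qquad\text{for all } i\le i_0 .$$
This is clear for $i\le M$. If it holds for $i-1$, the level sets of $\ell_{i-1}$ have diameter at most $d_{i-1}$. The distance at level $i$ is then at most $d_{i-1}+2\cdot4^i=d_i/2$, which proves the claim.

Thus $\ell=(\ell_i)$ maps $X$ into $U$, and $f(\ell(x))=x$. Let $\nu_M$ be the image of $\mu$ under $\ell$. Then $f$ carries $\nu_M$ to $\mu$.

Let $M\le i<i_0$. The value $\ell_i(x)$ determines the labels of $x$ at all higher levels. So $u(\ell(x),\ell(y))>d_i$ exactly when $\ell_i(x)\ne\ell_i(y)$. Also $\ell_i\le k$ on $B_k^i$. By Proposition 6, the space $U$ with the measure $\nu_M$ satisfies
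$$T_j(U,d_i)\le T_j(X,4^i)\qquad\text{for all } j. \tag{12}$$

Let $\nu$ be a weak limit of $\nu_M$ along a subsequence $M\to-\infty$. Since $f$ is continuous, it carries $\nu$ to $\mu$. The set of $d_i$-anticliques is both open and closed in $U^j$, so (12) holds for $\nu$ and every $i<i_0$. It is trivial for $i\ge i_0$, because $\operatorname{diam}U\le d_{i_0}$.

Given $r>0$, choose $i$ with $4^{i-1}<r\le4^i$. Then $32r>d_i$, and
$$T_j(U,32r)\le T_j(U,d_i)\le T_j(X,4^i)\le T_j(X,r).$$
Finally, $T_j(X,r)\le T_j(U,r)$ because $f$ preserves measure and does not increase distances. ∎

In other words, for every $j$ the smallest distance among $j$ random points has the same quantiles in $X$ and in $U$, up to the factor 32. No pointwise statement of this kind is possible: any ultrametric on $n$ equally spaced points of a line has distortion at least $n-1$.

We do not claim that 32 is optimal. We also do not know the least constant in (4) for subsets of Euclidean spaces. The proof of Proposition 1, applied to an equilateral triangle and its centre, together with Theorem 2 places it between $\sqrt3$ and 2.
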